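# Minimax variable selection for the nonlinear component of sparse partially linear models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Fang, Wang and Shao (2017) select the variables in the nonlinear component of a partially linear model by learning its gradient. We determine how small a partial derivative can be, in $L^2$, before no method can detect it. The nonlinear component has a fixed number $q$ of variables and $\alpha\ge2$ bounded derivatives. The linear component has $p$ variables, of which at most $s\le p^{1/3}$ are active, and $\eta=s\log p/n$ is small. The design is unknown, nondegenerate and conditionally sub-Gaussian, and the errors are sub-Gaussian. For $q<4\alpha$, the minimax signal strength is, up to constants,
$$\Big\{n^{-2/(4\alpha+q)}+\eta^{1/\alpha}+(\eta^3/n)^{1/(4\alpha+q)}\Big\}^{\alpha-1}.$$
The last term matters only for $q>2\alpha$, where it creates a transition at $s\log p\asymp n^{2/3}$. For $\alpha=2$ and Lipschitz designs, the rate is $n^{-2/(8+q)}+\sqrt\eta$ for every $q$. The Lipschitz condition can be dropped without changing this rate if and only if $q\le4$. The upper bounds use exhaustive search.

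**Keywords and phrases:** PLM, gradient learning, variable selection, minimax lower bound, high-dimensional data.

## 1. Introduction

A partially linear model (PLM) combines many linear effects with an unrestricted function of a few further covariates. Yang et al. [14] used gradient learning [11] to select among those further covariates without assuming additivity. They proved selection consistency for a fixed model, and an estimation rate of $n^{-1/(16(p+q+3))}$, where $p$ and $q$ count the linear and nonlinear covariates. Their motivation was a large $p$, but this rate does not tend to zero once $p$ is of order $\log n$.

In this paper, we determine how far a selection guarantee for the nonlinear component can be improved, by any method. We work with sparse linear components and nondegenerate, conditionally sub-Gaussian designs. For twice differentiable functions and Lipschitz designs, the setting closest to [14], the smallest detectable partial derivative has order
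$$n^{-2/(8+q)}+\sqrt{s\log p/n}.$$
For rougher designs and $q<4\alpha$, where $\alpha$ is the smoothness, we again find the exact rate, and it contains a third term. That term comes from a sparse combination of the linear covariates that is correlated both with the response and with a rapidly oscillating function of the nonlinear covariates. Neither correlation can be detected, but together they hide a nonlinear effect.

In the literature, the first term is the classical nonparametric testing rate [7]. Without a high-dimensional linear component, Comminges and Dalalyan [2, 3] studied variable selection and tests of quadratic functionals, and Lundborg et al. [9] gave an optimal test of variable significance. The second term is the analogue of the $s\log p/n$ barrier of Cai and Guo [1] for one regression coefficient, and our main example extends their construction. Xie and Huang [13] treat general linear functionals. Tests for groups of coefficients appear in [4, 10], and Yu et al. [15] study estimation in additive PLMs.

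To our knowledge, these works do not give the selection rates obtained here, and the third term is new. Attaining it is the main difficulty. We use bias-correcting weights in the spirit of Javanmard and Montanari [8], but apply them only to a screened set of covariates.

Section 2 describes the procedure and Section 3 states the rates. Section 4 gives the examples behind the lower bounds, and Section 5 lists what remains open. All proofs are in the Appendix.

## 2. Method

We observe $n$ independent copies of $(y,z,w)$, with $z\in\mathbb R^p$, $w\in[0,1]^q$ and
$$y=z^T\beta^*+f^*(w)+\epsilon .$$
Put $g_l^*=\partial f^*/\partial w^{(l)}$. The target is $\mathcal A^*=\{l:g_l^*\not\equiv0\}$. Write
$$m(w)=\mathbb E(z\mid w),\qquad S=s\log p,\qquad \eta=S/n,$$
where $s$ bounds the number of nonzero entries of $\beta^*$. The constants $\alpha,\gamma,L$ below are those of the assumptions in Section 3.

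We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_2$ for the Lebesgue $L^2$ norm. Let $\mathcal V$ be the set of unit vectors in $\mathbb R^p$ with at most $2s$ nonzero entries. The vector $v_J$ agrees with $v$ on $J$ and is zero elsewhere.

### 2.1. Implementation

Divide $[0,1]^q$ into $k=h^{-q}$ cubes of side $h$. On each cube take the tensor Legendre polynomials of degree less than $\alpha$ in each variable, normalized in $L^2$. Together they form a vector $\phi$ of $K=\alpha^qk$ orthonormal functions. Let $\Pi_l$ be the projection of $\mathbb R^K$ onto the coordinates whose polynomial has positive degree in $w^{(l)}$. Put
$$\Delta=\eta+\sqrt{\eta k/n}.$$

Form six disjoint blocks by taking, in order, $n_0=\lfloor n/(12Lk)\rfloor$ observations from every cube for each block. Block $t$ has $N=kn_0$ rows, response $Y_t$, and matrices $Z_t$ and $\Phi_t$ with rows $z_i^T$ and $\phi(w_i)^T$. If the blocks cannot be formed, or some $\Phi_t$ is rank deficient, return $\emptyset$. Otherwise put
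$$\Phi_t^+=(\Phi_t^T\Phi_t)^{-1}\Phi_t^T,\qquad Q_t=I-\Phi_t\Phi_t^+,\qquad \widehat M_t=\Phi_t^+Z_t .$$

1. **Initial fit.** Let $\widehat\beta$ minimize $\|Q_1(Y_1-Z_1\beta)\|$ over $s$-sparse $\beta$. Put $R_t=Y_t-Z_t\widehat\beta$.

2. **Screening.** Choose $J\subset\{1,\dots,p\}$ with $|J|\le s/\Delta$ to minimize
$$\max\{\langle\widehat M_1v,\widehat M_2v\rangle:\ v\in\mathcal V,\ v_J=0\},$$
where an empty maximum is zero. For $t=3,4$, let $A_t$ be $\widehat M_t$ with the columns outside $J$ set to zero.

3. **Correction.** For $t=3,4$, choose $V_t\in\mathbb R^{K\times N}$ to minimize $\max_{v\in\mathcal V}\|(VZ_{t+2}-A_t)v\|$ subject to $V\Phi_{t+2}=0$ and $\|V\|\le C_1/\sqrt n$.

4. **Selection.** Put $\widehat\theta_t=\Phi_t^+R_t-V_tR_{t+2}$ for $t=3,4$, and return
$$\widehat{\mathcal A}=\{l:\langle\Pi_l\widehat\theta_3,\Pi_l\widehat\theta_4\rangle>C_2h^{2\alpha}\}.$$

If $h^{2\gamma}\le\Delta$, skip Steps 2 and 3 and take $V_t=0$.

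### 2.2. Tuning

The constants $C_1$ and then $C_2$ are taken sufficiently large. The side length is $h=1/\lceil1/h_n\rceil$, where
$$h_n=\max\Big\{n^{-\frac2{4\alpha+q}},\ \ \eta^{\frac1\alpha},\ \ \min\Big[(\eta^3/n)^{\frac1{4\alpha+q}},\ \eta^{\frac1{2\alpha-2\gamma}}\Big]\Big\}.\tag{2.1}$$

## 3. Asymptotic theory

Fix integers $q\ge1$ and $\alpha\ge2$, numbers $\gamma\in[0,1]$ and $L\ge3$, and an error level $\nu\in(0,1/4)$. All constants depend only on these. Throughout, $n$ is sufficiently large and
$$p\ge2,\qquad 1\le s\le p^{1/3},\qquad \eta\le c_0,\tag{3.1}$$
where $c_0>0$ is a small constant.

**Assumption B1.** The vector $\beta^*$ is $s$-sparse. The function $f^*$ is $C^\alpha$, and its partial derivatives of orders $0,\dots,\alpha$ are bounded by $1$. Also $\mathbb E(\epsilon\mid z,w)=0$ and $\mathbb E(e^{\epsilon^2/L^2}\mid z,w)\le2$.

**Assumption B2.** The density $\pi$ of $w$ lies between $1/L$ and $L$. For every $w$ and every unit vector $v$,
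$$\mathbb E(e^{(v^Tz)^2/L^2}\mid w)\le2,\qquad \operatorname{Var}(v^Tz\mid w)\ge1/L .$$

**Assumption B3.** For $w\ne w'$, $\|m(w)-m(w')\|\le2L\|w-w'\|^\gamma$.

Let $\mathcal P_\gamma$ be the resulting class of models. Assumption B2 implies $\|m(w)\|\le L$, so B3 adds nothing when $\gamma=0$. No sparsity is imposed on $m$ or on a precision matrix, and the nonzero entries of $\beta^*$ may be arbitrarily small.

For $\alpha=2$, let $\mathcal P_{\rm Lip}$ consist of the models in $\mathcal P_1$ whose density $\pi$ is $L$-Lipschitz. This is our dimension-free counterpart of the bounded Hessian and Lipschitz density in Assumptions A1 and A2 of [14]. The tail conditions and the lower bounds in B1 and B2 are not taken from [14].

For a class $\mathcal P$, the *minimax signal strength* $\rho^*(\mathcal P)$ is the infimum of those $\rho>0$ for which some procedure satisfies
$$\operatorname{Prob}(\widehat{\mathcal A}\ne\mathcal A^*)\le\nu$$
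in every model of $\mathcal P$ with $\|g_l^*\|_2\ge\rho$ for all $l\in\mathcal A^*$.

**Theorem 3.1.** *If $q<4\alpha$, then $\rho^*(\mathcal P_\gamma)\asymp h_n^{\alpha-1}$, and the procedure of Section 2 attains this rate. In particular,*
$$\rho^*(\mathcal P_0)\asymp\Big\{n^{-\frac2{4\alpha+q}}+\Big(\frac{s\log p}n\Big)^{\frac1\alpha}+\Big(\frac{(s\log p)^3}{n^4}\Big)^{\frac1{4\alpha+q}}\Big\}^{\alpha-1}.\tag{3.2}$$

When $2\alpha<q<4\alpha$, each term of (3.2) dominates in its own range:

| Range of $S=s\log p$ | Order of $\rho^*(\mathcal P_0)^{1/(\alpha-1)}$ |
|---|---|
| $S\le n^{2/3}$ | $n^{-2/(4\alpha+q)}$ |
| $n^{2/3}\le S\le n^{q/(\alpha+q)}$ | $(S^3/n^4)^{1/(4\alpha+q)}$ |
| $n^{q/(\alpha+q)}\le S\le c_0n$ | $(S/n)^{1/\alpha}$ |

In the middle range, the linear component reduces the effective sample size from $n$ to $n^2/S^{3/2}$. For $\mathcal P_{\rm Lip}$ this range disappears, and we can treat every $q$.

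**Theorem 3.2.** *For $\alpha=2$ and every fixed $q\ge1$,*
$$\rho^*(\mathcal P_{\rm Lip})\asymp n^{-2/(8+q)}+\sqrt{s\log p/n}.$$

**Corollary 3.3.**

*(i) Let $q<4\alpha$. Then $\rho^*(\mathcal P_0)\asymp n^{-2(\alpha-1)/(4\alpha+q)}$ if and only if*
$$s\log p=O\big(n^{\min\{(2\alpha+q)/(4\alpha+q),\ 2/3\}}\big).$$

*(ii) Let $\alpha=2$ and $q\ge1$. Then $\rho^*(\mathcal P_0)\asymp\rho^*(\mathcal P_{\rm Lip})$ uniformly over (3.1) if and only if $q\le4$.*

The exponent in (i) exceeds $1/2$. Thus nonlinear variables can be selected at the classical rate even at sparsity levels where, by [1], a single coefficient has no confidence interval of root-$n$ length.

## 4. Least favorable examples

Fix a nonzero smooth function $\psi$, supported inside $(0,1)^q$, that is $1$-Lipschitz and has all derivatives of orders $0,\dots,\alpha$ bounded by $1$. Let $\psi_j$ be its copy on the $j$th cube of side $h$, with the same height. For $u\in\{\pm1\}^k$, put $\psi_u=\sum_ju_j\psi_j$. Let $c_1=1/10$.

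In both examples $w$ is uniform, and $\xi\sim N(0,I_p)$ and $e\sim N(0,1)$ are independent of each other and of $w$.

**Example 1.** Let $z=\xi$ and $\beta^*=0$. Under the alternative, $y=c_1h^\alpha\psi_u(w)+e$. Under the null, $f^*=0$ and $\epsilon=\pm c_1h^\alpha\sum_j\psi_j(w)+e$, with a fresh fair sign for every observation. This is the classical construction [7], with the null matched to the law of one observation.

**Example 2.** Let $v$ have $s$ entries equal to $s^{-1/2}$ and all others zero. Put $b=c_1\sqrt\eta$ and
$$z=a\psi_u(w)v+\xi,\qquad y=b\,v^T\xi+e=z^T(bv)-ab\,\psi_u(w)+e .$$
Under the null, $a=0$, so $f^*=0$. Under the alternative, $a=c_1h^\alpha/\sqrt\eta$, so $f^*=-c_1^2h^\alpha\psi_u$. In both cases $y$ is independent of $w$.

**Proposition 4.1.** *Let $q\ge1$ and $0<h\le1$. Suppose that either*

*(a) $n^2h^{4\alpha+q}\le1$, or*

*(b) $h^{2\alpha}\le\eta h^{2\gamma}$ and $h^{2\alpha}\le\eta\max\big\{\eta,\sqrt{\eta\min(1,h^{-q}/n)}\big\}$.*

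*Then $\rho^*(\mathcal P_\gamma)\ge ch^{\alpha-1}$, even if $w$ is known to be uniform.*

## 5. Summary

Under B1–B3 and (3.1), we have found the exact order of the signal needed to select nonlinear variables when $q<4\alpha$. For $\alpha=2$ and Lipschitz designs, we have found it for every fixed $q$. The linear dimension enters only through $s\log p$.

For rough designs with $q\ge4\alpha$, we prove only the lower bound of Proposition 4.1. Our procedures use $s,\alpha,\gamma,L$ and search over supports, so adaptation and polynomial running time are not addressed. The results also do not concern selection in the linear component, which requires a lower bound on the nonzero coefficients.

## Appendix: Technical proofs

A bound holds *with high probability* (w.h.p.) if its failure probability can be made smaller than any prescribed number, uniformly over the class, by adjusting the constants. The number of such bounds used depends only on $q$.

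We use standard properties of the sub-Gaussian norm $\|\cdot\|_{\psi_2}$ and the following net bound [12, Chapters 2 and 4].

**(N)** Suppose a random matrix $U$ satisfies $\operatorname{Prob}(|u^TUv|>C\sqrt{x/n})\le2e^{-x}$ for all unit $u,v$ and all $x>0$. Fix at most $e^{2S}$ pairs of subspaces of dimension at most $d$. Then w.h.p. $|u^TUv|\le C\sqrt{(d+S)/n}$ for all unit $u,v$ from any one of these pairs.

This is a union bound over $1/4$-nets of size $9^d$, and it uses the hypothesis only at $x=C(d+S)$. The set $\mathcal V$ is covered by at most $p^{2s}=e^{2S}$ coordinate subspaces of dimension $2s$.

**Lemma 1.** *Let $\theta=\int f^*\phi$. Then $\|f^*-\theta^T\phi\|_\infty\le Ch^\alpha$ and*
$$\|g_l^*\|_2\le C(h^{-1}\|\Pi_l\theta\|+h^{\alpha-1}).$$
*If $g_l^*\equiv0$, then $\Pi_l\theta=0$.*

*Proof of Lemma 1.* On each cube, subtract the Taylor polynomial of degree $\alpha-1$. The remainder and its projection onto the basis are both $O(h^\alpha)$, with first derivatives $O(h^{\alpha-1})$. Moreover $\partial_l(\theta^T\phi)=\partial_l\{(\Pi_l\theta)^T\phi\}$, which has norm at most $Ch^{-1}\|\Pi_l\theta\|$ by scaling. The last claim follows from orthogonality. □

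**Conditioning.** In Lemmas 2–5 we assume $k\le Cn^{1-c}$, so that $N\asymp n$ and $n_0$ grows polynomially. Each cube has expected count at least $12n_0$. By Chernoff's inequality, the blocks can therefore be formed w.h.p. Given the cube labels, they are independent and identically distributed stratified samples.

The matrix $\Phi_t^T\Phi_t/N$ is block diagonal. Each diagonal block is an average of $n_0$ bounded independent matrices whose mean has eigenvalues in $[L^{-2},L^2]$. Its smallest eigenvalue is thus at least $1/(2L^2)$, except with probability $Ce^{-cn_0}$.

We condition on all these events from now on. Each eigenvalue event involves only the $w_i$ of one cube in one block. Hence cubes and blocks stay independent, blocks stay identically distributed, and the laws of $(z_i,\epsilon_i)$ given $w_i$ are unchanged. We have
$$\|\Phi_t^+\|\le C/\sqrt n,\qquad (Q_t)_{ii}\ge1-Ck/n\ge1/2 .$$
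With $\delta=\beta^*-\widehat\beta$, Lemma 1 gives
$$R_t=Z_t\delta+\Phi_t\theta+r_t+\epsilon_t,\qquad\|r_t\|\le C\sqrt n\,h^\alpha.\tag{A.1}$$

**Lemma 2.** *Let $M=\mathbb E\widehat M_t$ and $U_t=\widehat M_t-M$. Then $\|M\|_F\le C$, $\|\Pi_lM\|\le Ch^\gamma$, and $\|u^TU_tv\|_{\psi_2}\le C/\sqrt n$ for all unit $u,v$.*

*Proof of Lemma 2.* Let $\mathbf m$ have rows $m(w_i)^T$. Then $M=\mathbb E(\Phi_t^+\mathbf m)$ and $\|\mathbf m\|_F\le L\sqrt N$, which gives the first bound.

By B3, $\mathbf m$ is within $C\sqrt Nh^\gamma$ in Frobenius norm of a matrix whose rows are constant on cubes. The map $\Pi_l\Phi_t^+$ annihilates that matrix, which gives the second bound.

For the third, let $\phi_j$ collect the basis functions of cube $j$. Let $\vartheta_j$ be the population least squares coefficient of $v^Tz$ on $\phi_j$ within that cube, before the eigenvalue conditioning. Equivalence of norms on polynomials gives $|\vartheta_j^T\phi_j|\le C$. Also
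$$\|(\widehat M_tv)_j-\vartheta_j\|\le\frac CN\Big\|\sum_{i\text{ in cube }j}\phi_j(w_i)\{v^Tz_i-\vartheta_j^T\phi_j(w_i)\}\Big\|.$$
Before that conditioning, the $n_0$ summands are independent, centered, of fixed dimension, and of sub-Gaussian norm at most $C\sqrt k$. So the right side has sub-Gaussian norm at most $C/\sqrt n$. Conditioning on an event of probability at least $1/2$, and then centering, changes only the constant. Summing against $u$ over the independent cubes proves the claim. □

**Lemma 3.** *Fix a block and omit its index.*

*(i) W.h.p., $\|QZv\|\ge c\sqrt n$ for all $v\in\mathcal V$.*

*(ii) For a fixed $A\in\mathbb R^{K\times p}$, w.h.p. there is a matrix $V$ with $V\Phi=0$, $\|V\|\le C\|A\|/\sqrt n$ and*
$$\max_{v\in\mathcal V}\|(VZ-A)v\|\le C(\|A\|_F+\sqrt S\|A\|)/\sqrt n .$$

*Proof of Lemma 3.* Condition on the $w_i$. Let $\Omega$ have rows $\omega_i^T$, where
$$\omega_i=\operatorname{Cov}(z_i\mid w_i)^{-1}\{z_i-m(w_i)\}.$$
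These vectors are independent, centered and sub-Gaussian, with $\mathbb E\omega_iz_i^T=I$. In particular, (N) applies to $\Omega/\sqrt n$.

Put $D=\operatorname{diag}(1/Q_{ii})$, $G=DQ$ and $H=\Omega^TGZ/N$. The matrix $G$ has unit diagonal and norm at most $2$. For unit $u,v$, write $\zeta_i=u^T\omega_i$ and $\zeta_i'=v^Tz_i$. Then
$$Nu^T(H-I)v=\sum_i(\zeta_i\zeta_i'-u^Tv)+\sum_{i\ne j}G_{ij}\zeta_i\zeta_j'.$$
The first sum has independent centered sub-exponential terms. Its moment generating function is therefore at most $e^{CN\lambda^2}$ for $|\lambda|\le c$.

The second sum is the average of $4\sum_{i\in T,j\notin T}G_{ij}\zeta_i\zeta'_j$ over all subsets $T$. Apply Jensen's inequality and integrate out the centered variables $(\zeta_i)_{i\in T}$. This bounds its moment generating function by $\mathbb Ee^{C\lambda^2\|\zeta'\|^2}\le e^{CN\lambda^2}$ for $|\lambda|\le c$.

The Cauchy–Schwarz and Chernoff inequalities now give, with $\sigma=C/\sqrt n$,
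$$\operatorname{Prob}\{|u^T(H-I)v|>\sigma\sqrt x\}\le2e^{-x},\qquad0<x\le n.\tag{A.2}$$
By (N), w.h.p. $v^THv\ge1-C\sqrt\eta\ge1/2$ and $\|\Omega v\|\le C\sqrt n$ on $\mathcal V$. Since $Nv^THv\le2\|\Omega v\|\|QZv\|$, part (i) follows.

For (ii), take $V=A\Omega^TG/N$. Then $V\Phi=0$ and $VZ-A=A(H-I)$. The row space of $A$ has dimension at most $K\le N$, so (N) gives the bound on $\|V\|$.

For the last bound we adapt the Gaussian comparison of [6]. Fix $v\in\mathcal V$ and $1\le x\le n/4$, and put
$$X=(H-I)v,\qquad \Gamma=\|A\|_F+\sqrt{6x}\|A\|.$$
Let $g\sim N(0,I_K)$ be independent of $X$. Given $X$, the event $g^TAX\ge\sqrt x\|AX\|$ has probability at least $e^{-2x}$. By Gaussian concentration, $\|A^Tg\|>\Gamma$ has probability at most $e^{-3x}$. Thus, whenever $\|AX\|>2\sigma\Gamma$, the event
$$(A^Tg)^TX>\sigma\sqrt{4x}\,\|A^Tg\|$$
has conditional probability at least $e^{-2x}-e^{-3x}$. By (A.2), its unconditional probability is at most $2e^{-4x}$. Hence $\operatorname{Prob}(\|AX\|>2\sigma\Gamma)\le4e^{-2x}$. Take $x=CS$ and a union bound over nets of the coordinate subspaces covering $\mathcal V$. □

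**Lemma 4.** *W.h.p., $\|\delta\|\le C(\sqrt\eta+h^\alpha)$.*

*Proof of Lemma 4.* The definition of $\widehat\beta$ gives
$$\|Q_1Z_1\delta\|^2\le2|\langle Q_1Z_1\delta,r_1+\epsilon_1\rangle|.$$
Given the covariates, $Q_1Z_1\delta$ lies in one of at most $e^{2S}$ fixed subspaces of dimension at most $2s$. Applying (N) to $\epsilon_1/\sqrt n$ yields $\|Q_1Z_1\delta\|\le2\|r_1\|+C\sqrt S$. Now use Lemma 3(i). □

**Lemma 5.** *If Steps 2 and 3 are run, then w.h.p., for $t=3,4$ and all $v\in\mathcal V$,*
$$\|Mv_{J^c}\|+\|(V_tZ_{t+2}-A_t)v\|\le C\sqrt\Delta .$$

*Proof of Lemma 5.* By Lemma 2 and (N), the following hold w.h.p., uniformly on $\mathcal V$:
$$|\langle Mv,(U_1+U_2)v\rangle|\le C\sqrt\eta\|Mv\|,$$
$$\|U_2v\|\le C\sqrt{(k+S)/n},\qquad|\langle U_1v,U_2v\rangle|\le C\sqrt\eta\|U_2v\|.$$
For the first bound, pair each coordinate subspace with its image under $M$. For the third, condition on $U_2$ and use the image under $U_2$. Consequently
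$$\big|\langle\widehat M_1v,\widehat M_2v\rangle-\|Mv\|^2\big|\le\tfrac12\|Mv\|^2+C\Delta.\tag{A.3}$$

Let $J^*$ index the $\min(p,\lfloor s/\Delta\rfloor)$ largest columns of $M$. Since $\|M\|_F\le C$, every other column has squared norm at most $C\Delta/s$. So $\|Mv\|^2\le C\Delta$ for $v\in\mathcal V$ with $v_{J^*}=0$.

By (A.3), the screening criterion is at most $C\Delta$ at $J^*$, and hence also at $J$. Using (A.3) again, together with homogeneity, gives $\|Mv_{J^c}\|^2\le C\Delta$ on $\mathcal V$.

The set $J$ is independent of $U_3$ and $U_4$, and $|J|\le s/\eta\le2n$. Thus (N) gives $\|A_t\|\le C$ w.h.p. Further,
$$\mathbb E(\|A_t\|_F^2\mid J)\le C\Big(1+\frac{ks}{n\Delta}\Big)\le Cn\Delta,$$
because $n\Delta\ge S$ and $n^2\Delta^2\ge kS$.

Condition on $A_t$ and apply Lemma 3(ii) to block $t+2$. For large $C_1$, w.h.p. it supplies a feasible matrix in Step 3 with objective at most $C\sqrt\Delta$. □

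**Lemma 6.** *Let $(B,X)$ and $(B',X')$ be independent pairs of random vectors of dimension at most $Ck$, and suppose $\sqrt k/n\le Ch^{2\alpha}$. Suppose that $\mathbb EXX^T$ and $\mathbb EX'X'^T$ have norm at most $C/n$, and that $\|B\|+\|B'\|\le Ch^\alpha$ w.h.p. Then, for fixed $\mu$, w.h.p.*
$$\big|\langle\mu+B+X,\ \mu+B'+X'\rangle-\|\mu\|^2\big|\le Ch^\alpha(\|\mu\|+h^\alpha).$$

*Proof of Lemma 6.* Independence gives
$$\mathbb E\langle X,X'\rangle^2\le Ck/n^2,\qquad \mathbb E(\langle\mu+B,X'\rangle^2\mid B)\le C\|\mu+B\|^2/n,$$
and the same with the pairs exchanged. Use Markov's inequality and $n^{-1/2}\le Ch^\alpha$. The remaining terms are bounded by Cauchy–Schwarz. □

*Proof of Proposition 4.1.* Both conditions persist when $h$ decreases, so we may assume that $1/h$ is an integer.

Under (b) we have $a\le c_1h^\gamma$. Also $|\psi_u(w)-\psi_u(w')|\le2(\|w-w'\|/h)^\gamma$, and $\mathbb Ee^{(\mu+e)^2/9}<2$ for $|\mu|\le1$. Hence Example 1 lies in $\mathcal P_\gamma$, and so does Example 2 under (b). Each null has $\mathcal A^*=\emptyset$, and each alternative has $\|g_l^*\|_2\ge ch^{\alpha-1}$ for every $l$.

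Give $u$ and the support of $v$ independent uniform priors. Since $\nu<1/4$, it suffices to show that the null and alternative mixtures of the sample are within total variation $1/2$. Let $(u',v')$ be an independent copy of $(u,v)$, and put $\bar u=k^{-1}\sum_ju_ju_j'$. Then $\mathbb Ee^{x\bar u}\le e^{x^2/(2k)}$.

*Case (a).* Use Example 1 and put $\mu(w)=c_1h^\alpha\sum_j\psi_j(w)$. On cube $j$, the likelihood ratio of one observation is $1+u_j\tanh\{\mu(w)y\}$. Under the null, the product of two such ratios has mean $1+\tau\bar u$, where
$$\tau=\mathbb E\tanh^2\{\mu(w)y\}\le2c_1^2h^{2\alpha}.$$
So the chi-squared divergence satisfies $1+\chi^2\le e^{n^2\tau^2/(2k)}\le e^{2c_1^4}$. Total variation is at most $\sqrt{\chi^2}/2$, which suffices.

*Case (b).* Use Example 2. Let $P_0$ make $w$ uniform, $z\sim N(0,I_p)$ and $y\sim N(0,1+b^2)$, all independent. Put
$$\kappa=\frac{b^2}{1+b^2},\quad \tilde y=\frac y{\sqrt{1+b^2}},\quad \mu=a\psi_u(w),\quad \mu'=a\psi_{u'}(w),\quad \lambda=v^Tv'.$$
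In the example, $v^Tz-\mu$ and $\tilde y$ are standard normal with correlation $\sqrt\kappa$. By Mehler's formula, the likelihood ratio of one observation with respect to $P_0$ is
$$\Lambda_{u,v}=\sum_{j\ge0}\frac{\kappa^{j/2}\mathrm{He}_j(\tilde y)}{j!}\,\partial_\mu^j\,e^{\mu v^Tz-\mu^2/2},$$
where $\mathrm{He}_j$ are the Hermite polynomials. Their orthogonality gives
$$\mathbb E_0(\Lambda_{u,v}\Lambda_{u',v'}\mid w)=\sum_{j\ge0}\frac{\kappa^j}{j!}\partial_\mu^j\partial_{\mu'}^je^{\lambda\mu\mu'}=\frac1{1-\kappa\lambda}\exp\Big(\frac{\lambda\mu\mu'}{1-\kappa\lambda}\Big).$$
The last step expands the exponential and uses $\sum_j\binom{i+j}jx^j=(1-x)^{-i-1}$. With $\tau=\lambda a^2/(1-\kappa\lambda)\le2\lambda a^2\le1$, the divergence of the mixture from $P_0^n$ therefore satisfies
$$1+\chi^2\le\mathbb E\Big[e^{2n\lambda b^2}\Big(\int e^{\tau\psi_u\psi_{u'}}\Big)^n\Big].$$
The integral is at most $e^\tau$, and also at most $1+\tau\|\psi\|_2^2\bar u+\tau^2$. Hence
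$$\log\mathbb E_{u,u'}\Big(\int e^{\tau\psi_u\psi_{u'}}\Big)^n\le\min\Big\{n\tau,\ n\tau^2+\frac{n^2\tau^2}{2k}\Big\}.\tag{A.4}$$

By (b), either $a^2\le c_1^2\eta$ or $a^4\le c_1^4\eta\min(1,k/n)$. In both cases the right side of (A.4) is at most $2c_1^2\lambda S$. Thus $1+\chi^2\le\mathbb E\,p^{xs\lambda}$, where $x=4c_1^2<1/6$.

The overlap $s\lambda$ is hypergeometric. Its moment generating function is at most that of the binomial law with parameters $s$ and $s/p$ [5, Theorem 4]. Therefore
$$1+\chi^2\le\exp\{s^2(p^x-1)/p\}\le\exp(xp^{-1/6}\log p)\le e^{3x}=e^{0.12}.$$
The same bound holds for $a=0$. Each mixture is within total variation $0.18$ of $P_0^n$, so the two are within $0.36$ of each other. □

*Proof of Theorem 3.1.* For the lower bound, apply Proposition 4.1 with $h=h_n$.

- If the first entry of (2.1) is the largest, then (a) holds.
- If the second is the largest, then $h^{2\alpha}=\eta^2$, and (b) holds because $2\gamma\le\alpha$.
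- If the third is the largest, then $h^{2\alpha}\le\eta h^{2\gamma}$ and $h^{4\alpha}\le\eta^3h^{-q}/n$. Since $h^{-q}\le n^{2q/(4\alpha+q)}\le n$, again (b) holds.

For the upper bound, $q<4\alpha$ ensures $k\le Cn^{1-c}$. By (2.1),
$$\sqrt k/n\le Ch^{2\alpha},\qquad\eta\min(\Delta,h^{2\gamma})\le Ch^{2\alpha}.\tag{A.5}$$
Suppose first that Steps 2 and 3 are run. By (A.1), $\widehat\theta_t=\theta+B_t+X_t$, where
$$B_t=M\delta_{J^c}+(A_t-V_tZ_{t+2})\delta+\Phi_t^+r_t-V_tr_{t+2},$$
$$X_t=U_t\delta_{J^c}+\Phi_t^+\epsilon_t-V_t\epsilon_{t+2}.$$
The vector $\delta$ is $2s$-sparse, so Lemmas 4 and 5 give $\|B_t\|\le C(\sqrt{\eta\Delta}+h^\alpha)$ w.h.p.

If those steps are skipped, take instead $B_t=M\delta+\Phi_t^+r_t$ and $X_t=U_t\delta+\Phi_t^+\epsilon_t$. Lemmas 2 and 4 then give $\|\Pi_lB_t\|\le C(h^\gamma\sqrt\eta+h^\alpha)$ w.h.p. In either case, (A.5) yields $\|\Pi_lB_t\|\le Ch^\alpha$.

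Condition on blocks 1 and 2, on the event $\|\delta\|\le C$. The pairs $(B_3,X_3)$ and $(B_4,X_4)$ are then independent. The matrices $V_t$ depend only on covariates and have norm at most $C_1/\sqrt n$. Together with Lemma 2, this gives $\|\mathbb EX_tX_t^T\|\le C/n$. By Lemma 6, w.h.p. for all $l$,
$$\big|\langle\Pi_l\widehat\theta_3,\Pi_l\widehat\theta_4\rangle-\|\Pi_l\theta\|^2\big|\le Ch^\alpha(\|\Pi_l\theta\|+h^\alpha).$$
By Lemma 1, a large $C_2$ excludes every $l\notin\mathcal A^*$. By the same lemma, every $l$ with $\|g_l^*\|_2\ge Ch^{\alpha-1}$ is selected, for a large enough $C$.

It remains to derive (3.2). If $\eta\le n^{-1/3}$, its third term is at most its first. Otherwise
$$(\eta^3/n)^{1/(4\alpha+q)}\le\eta^{6/(4\alpha+q)}\le\eta^{1/(2\alpha)},\tag{A.6}$$
so for $\gamma=0$ the minimum in (2.1) equals its first entry. □

*Proof of Theorem 3.2.* The lower bound follows from Proposition 4.1 with $\alpha=2$ and $\gamma=1$, taking $h=n^{-2/(8+q)}$ and $h=\sqrt\eta$.

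For the upper bound, choose $h\asymp n^{-2/(8+q)}+\sqrt\eta$ with $1/h$ an integer. There may now be more cubes than observations, so we use two grids. Split the sample into thirds.

On the first third, run Step 1 on a grid of side $h_1\asymp n^{-1/(4+q)}$. Let $\widehat f$ be $\phi^T\Phi_2^+R_2$, truncated to $[-1,1]$. By (A.1), Lemmas 1, 2 and 4, and Markov's inequality, w.h.p.
$$\|\delta\|+\|\widehat f-f^*\|_2\le C\Big(\sqrt\eta+h_1^2+\sqrt{h_1^{-q}/n}\Big)\le C_3h.$$
Condition on the first third and on this event.

Let $\bar f_l=\int_0^1\widehat f\,dw^{(l)}$, and select $l$ immediately if $\|\widehat f-\bar f_l\|_2>C_3h$. Averaging over $w^{(l)}$ is an orthogonal projection, so this selects no inactive variable. For each remaining $l$, we have $\|f^*-\bar f_l\|_2\le2C_3h$.

Now use the grid of side $h$, with $k=h^{-q}$ cubes and centers $\bar w_j$. Define orthonormal functions $\ell_j$ by
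$$\ell_j(w)=\sqrt{12k}\,(w^{(l)}-\bar w_j^{(l)})/h\quad\text{on cube }j,$$
and zero elsewhere. Put $R=y-z^T\widehat\beta-\bar f_l(w)$ and $\mu_j=\mathbb E\{R\ell_j(w)\}$. Since $\int\bar f_l\ell_j=0$,
$$\mu_j=\pi(\bar w_j)\int f^*\ell_j+\int(f^*-\bar f_l)\{\pi-\pi(\bar w_j)\}\ell_j+\int\pi\,m^T\delta\,\ell_j .$$
Regard the three terms as vectors indexed by $j$.

- The first vanishes if $g_l^*\equiv0$. In general, Taylor expansion gives $\int f^*\ell_j=hg_l^*(\bar w_j)/\sqrt{12k}+O(h^2/\sqrt k)$. Its norm is therefore at least $ch\|g_l^*\|_2-Ch^2$.
- The second has norm at most $Ch\|f^*-\bar f_l\|_2\le Ch^2$, by Bessel's inequality.
- The third has norm at most $Ch\|\delta\|\le Ch^2$, because $\pi\,m^T\delta$ is $C\|\delta\|$-Lipschitz and $\int\ell_j=0$.

Let $\widehat\mu$ and $\widehat\mu'$ be the sample means of $(R\ell_j(w))_j$ on the other two thirds. Since $\mathbb E(R^2\mid w)\le C$ and $\pi\le L$, their covariance matrices have norm at most $C/n$. Also $\sqrt k/n\le Ch^4$, so Lemma 6 applies with $B=B'=0$.

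Select $l$ when $\langle\widehat\mu,\widehat\mu'\rangle>C_4h^4$, with $C_4$ large. W.h.p., this excludes every inactive variable and includes every $l$ with $\|g_l^*\|_2\ge Ch$. □

*Proof of Corollary 3.3.* Part (i) follows by comparing the terms of (3.2).

For (ii), suppose first that $q\le4$. If $\eta\le n^{-1/3}$, the third term of (3.2) is at most the first. Otherwise it is at most $\eta^{6/(8+q)}\le\sqrt\eta$, by (A.6). So the rates of Theorems 3.1 and 3.2 agree.

If $q\ge5$, take $\eta\asymp n^{-4/(8+q)}$, so that $\rho^*(\mathcal P_{\rm Lip})\asymp\sqrt\eta\asymp n^{-2/(8+q)}$. Proposition 4.1(b) gives
$$\rho^*(\mathcal P_0)\ge c\min\big\{\eta^{3/8},\ n^{-2/(8+q)}(n\eta^3)^{1/(8+q)}\big\}.$$
Since $n\eta^3\asymp n^{(q-4)/(8+q)}$, this exceeds $\rho^*(\mathcal P_{\rm Lip})$ by a positive power of $n$. □

**A remark on the examples.** The lower bounds do not rely on unbounded covariates. Condition each coordinate of $\xi$ to lie in $[-T,T]$, where $T=C\sqrt{\log(np)}$. For large $C$, this preserves B1–B3 and changes each sample law by at most $0.01$ in total variation. For each $n$, the models then have compact support, a bounded Hessian and a density that is Lipschitz on its support, as in [14].

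The lower bound of Theorem 3.1 also holds with standard normal errors. Example 2 already has them. In Example 1, replace the null error by $e$ and apply (A.4) with $\tau=c_1^2h^{2\alpha}$. Under (a) and $q<4\alpha$, its right side is at most $2c_1^4$.
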